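# The Value of the Second Auction Stage in Two-Hop MIMO Relay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered half-duplex relays can imitate a full-duplex relay if one of them receives while another transmits and nulls its interference. Wang, Lau and Cui select the two relays by an auction with two bidding stages. We ask whether the second stage is necessary, and what it is worth. For $M$ relays in Rayleigh fading, we determine the asymptotically optimal throughput of one-stage auctions. The result holds at every SNR and under any polynomial limits $B$ on the length of a bid and $T$ on the total bidding traffic. Two stages attain the centralized throughput with at most one bit per relay. At fixed power, and with at least twice as many antennas at each relay as at the source, one stage needs bids of $M^{1-o(1)}$ bits to do the same. With short bids and exactly twice as many antennas, it loses between 2.8 and 3.02 dB, as if only about $\sqrt M$ relays were present. Finally, we find a sharp delay threshold: at the level of exponents, one stage matches two if and only if the permitted mean delay is at most $\min(\sqrt{MB},T)$.

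## I. Introduction

A half-duplex relay cannot listen while it transmits. With several buffered relays, however, the source can feed one relay station (the Rx-RS) while another (the Tx-RS) forwards stored data [1], [2]. The two must be chosen together, because the cost of suppressing their mutual interference depends on the channel between them. In the buffered decode and forward (BDF) protocol of Wang, Lau and Cui [1], the choice is made by a *two-stage two-winner auction*. The relays first bid to receive and then, having heard those bids, bid to transmit. Later work studies pair selection with other beamformers and precoders [3], [4], and [3] reports rates approaching the full-duplex bound as relays are added. The distributed implementation outlined in [3] also has two steps. However, we know of no converse showing that two steps are needed.

For a single winner they are not. One round of timers selects the best relay [5], and one feedback bit per user preserves the multiuser diversity gain asymptotically [6]. On the other hand, interaction is known to help in other allocation problems, such as matching markets and combinatorial auctions [7]. Closest to our setting are one-round graph protocols, in which each edge is seen by both of its endpoints [8], [9]. Those lower bounds concern specially constructed inputs, and they do not determine the average rate of a fading system. The shared edges are a real obstacle for a converse. Each inter-relay channel is known to two bidders, so the bids of weak relays might help to decode the bids of strong ones.

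In this paper, we compare the best one-stage and two-stage auctions for BDF. It turns out that a one-stage auction has only two useful options. It can take the strongest relays and accept a typical channel between them, or it can take weaker relays whose mutual channel it has checked. Time-sharing between these options is asymptotically optimal, which gives an exact throughput formula (Theorems 1 and 2). The converse borrows from Becker et al. [8] the device of recording several versions of each node's message. We turn that device into an inequality bounding what the bids reveal about the channel between the winners, in terms of how rare the winners are. The same inequality gives the delay threshold (Theorem 3).

## II. System Models

Rates are in nats, $\|\cdot\|$ is the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

### A. Physical Layer Model

The source and the destination have $N_T$ antennas each and no direct link. There are $M$ half-duplex relays with $N_R\ge2$ antennas each. The antenna numbers are fixed, and $N=\min(N_T,N_R)$. We call the source–relay channels $\mathbf H_{S,m}$ and the relay–destination channels $\mathbf H_{m,D}$ *access channels*. The channel from relay $n$ to relay $m$ is $\mathbf H_{n,m}$.

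**Assumption 1 (Fading and Local CSI).** *Apart from the reciprocity $\mathbf H_{m,n}=\mathbf H_{n,m}^{\mathsf T}$, all channel entries are independent $\mathcal{CN}(0,1)$ variables, drawn afresh in each frame. Each relay observes the channels that begin or end at it.*

### B. Buffered Decode and Forward

A *decision* is a triple $(m,n,k)$, with Rx-RS $m$, Tx-RS $n\ne m$, and $k\in\{0,\dots,N\}$ source streams. As in [1], the source uses the $k$ strongest eigenmodes of $\mathbf H_{S,m}$, and relay $m$ applies the matching decorrelator $\mathbf G$. Relay $n$ transmits within the kernel of $\mathbf G\mathbf H_{n,m}$, which leaves it $j(k)=\min(N_T,N_R-k)$ streams. Let $\boldsymbol\Pi$ be the orthogonal projection onto this kernel, and define
$$C_k(\mathbf A)=\max\Big\{\sum_{i\le k}\ln\big(1+p_i\sigma_i(\mathbf A)^2\big):\ p_i\ge0,\ \sum_i p_i\le1\Big\}.$$
With power $P$ at each transmitter, the two links support the rates
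$$r=C_k(\sqrt P\,\mathbf H_{S,m}),\qquad s=C_{j(k)}(\sqrt P\,\mathbf H_{n,D}\boldsymbol\Pi).\tag{1}$$
These rates do not change if the inter-relay channels are rescaled. We use per-frame power limits and unlimited buffers, whereas [1] uses average power limits and finite buffers.

### C. Bursty Source Model and Queue Dynamics

**Assumption 2 (Arrivals).** *The arrivals per frame are independent copies of $\lambda X$, independent of the channels. The variable $X\ge0$ has a fixed law with mean one and finite variance.*

The queues $Q_S,Q_1,\dots,Q_M$ start empty. In each frame, an amount $\tilde r\le\min(r,Q_S)$ moves from the source to relay $m$, and an amount $\tilde s\le\min(s,Q_n)$ leaves relay $n$. The new arrivals then join $Q_S$. Following Little's law, the *mean delay* is the upper limit of the time average of $\mathbb E[Q_S+\sum_mQ_m]/\lambda$.

### D. Contention Protocols

Let $U$ consist of everything that happened before the current frame, together with shared randomness. Every node may use $U$, which is independent of the current channels.

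**Definition 1 (Auctions).** *A bid is a binary string, and silence is the empty string.*

- *In a one-stage auction with budget $(B,T)$, each relay broadcasts a bid computed from $U$ and its local CSI. Each bid has at most $B$ bits, and the expected total length given $U$ is at most $T$.*
- *In a two-stage auction, there are two rounds, and bids in the second may depend on those in the first. We allow each relay at most one bit per frame.*

*In both cases, the decision is a function of $U$ and the bids. A centralized controller may use $U$ and all current channels.*

Once the decision is made, the active nodes obtain the CSI needed for (1) at no cost. The three classes therefore differ only in how they reach the decision.

## III. Problem Formulation

**Problem 1 (Value of the Second Stage).** Let $\lambda_1(\tau)$, $\lambda_2(\tau)$ and $\lambda_c(\tau)$ be the suprema of the arrival rates that one-stage, two-stage and centralized control can carry with mean delay at most $\tau$. Write $\lambda_1,\lambda_2,\lambda_c$ when the delay need only be finite. Compare these quantities as $M\to\infty$ with
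$$B=M^{b+o(1)},\qquad T=M^{\beta+o(1)},\qquad b\in[0,1],\quad\beta\in(0,1],$$
where $B$ is a positive integer.

The case $\beta=1$ will also cover unlimited $T$. The first step is to pass from queues to mean rates.

**Lemma 1 (Reduction to Mean Rates).**

*(a) If the mean delay is finite, then for every $\rho\in[0,1]$, $\lambda$ is at most the upper limit of the time average of $\mathbb E[(1-\rho)\tilde r+\rho\tilde s]$.*

*(b) Suppose that an auction uses only current channels and fresh randomness, and has $\min(\mathbb Er,\mathbb Es)>\lambda$. Then an auction of the same class carries $\lambda$ with finite mean delay.*

*Proof:* See Appendix A. ∎

Put $L=\ln M$ and $\gamma=PL$. Roughly $M^{1-x}$ relays have an access channel of squared norm $xL$ on a given hop, so $\gamma$ is the SNR available through selection. Define
$$f_k(\gamma)=\max_{\|\mathbf A\|^2\le\gamma}C_k(\mathbf A),\qquad g_k(\gamma)=\max_{\|\mathbf A\|^2\le\gamma}\mathbb E\,C_{j(k)}(\mathbf A\boldsymbol\Pi_k).$$
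Here $\mathbf A$ is $N_T\times N_R$, and $\boldsymbol\Pi_k$ is a uniformly random projection of rank $N_R-k$. Note that $g_k\le f_{j(k)}\le N\ln(1+\gamma)$. The budget enters through the set
$$\Omega=\{(x,y)\in[0,1]^2:\ x+y\le1+b,\ \ \min(x,y)\le\beta\}.\tag{2}$$

**Definition 2 (Informed and Blind Modes).** *For $0\le k\le N$, the informed modes are the rate pairs $\big(f_k(x\gamma),f_{j(k)}(y\gamma)\big)$ with $(x,y)\in\Omega$. The blind modes are the pairs $\big(f_k(\gamma),g_k(\gamma)\big)$. Let $\Lambda_{b,\beta}(\gamma)$ be the maximum of $\min(r,s)$ over the convex hull of all modes.*

By the minimax theorem,
$$\Lambda_{b,\beta}(\gamma)=\min_{0\le\rho\le1}h_\rho(\gamma),\qquad h_\rho(\gamma)=\max_{\text{modes }(r,s)}\big[(1-\rho)r+\rho s\big].\tag{3}$$
For $b=\beta=1$, the set $\Omega$ is the whole square and the blind modes are redundant.

Each of the functions $F=f_k,g_k,h_\rho,\Lambda_{b,\beta}$ inherits from $\ln(1+\gamma)$ the bounds
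$$F(\gamma)\le F(a\gamma)\le\min\{aF(\gamma),\ F(\gamma)+N\ln a\},\qquad a\ge1.\tag{4}$$

## IV. Asymptotically Optimal One-Stage and Two-Stage Auctions

### A. Distributive Bidding Policies

Our policies only test whether channels lie in prescribed sets. Fix $\eta\in(0,\frac14)$ and $\omega\in(0,\frac12]$. For $x,y\in[0,1]$, put
$$x'=(1-2\eta)x+\eta\omega,\qquad y'=(1-2\eta)y+\eta\omega,$$
$$p=\tfrac12M^{-x'},\qquad q=\tfrac12M^{-y'},\qquad\theta=(1-\eta)(1-2\eta).$$

**Lemma 2 (Target Sets).** *There are $M_0$ and a set $\mathcal Z$ of inter-relay channels with probability $\pi_0>0$, depending only on $\eta,\omega$ and the antenna numbers, with the following properties for all $M\ge M_0$, $P$, $k$, $x$ and $y$.*

*(a) There are sets $\mathcal A,\mathcal D$ of probabilities $p,q$ such that $\mathbf H_{S,m}\in\mathcal A$ implies $r\ge f_k(\theta x\gamma)$. If also $\mathbf H_{n,D}\in\mathcal D$ and $\mathbf H_{n,m}\in\mathcal Z$, then $s\ge f_{j(k)}(\theta y\gamma)$.*

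*(b) For $y=1$, there is a set $\mathcal D'$ of probability $q$ such that $\mathbb E\,C_{j(k)}(\sqrt P\,\mathbf D\boldsymbol\Pi_k)\ge g_k(\theta\gamma)$ for every $\mathbf D\in\mathcal D'$.*

*Proof:* See Appendix B. ∎

Let $\ell=\lceil L^2\rceil$. In each algorithm below, the sets of relays are disjoint and are fixed before the frame. A relay is silent unless told to bid. An algorithm *fails* if it finds no pair, and then no data are sent.

**Algorithm 1 (Two Stages).** Each of $\lceil\ell/p\rceil$ relays sends one bit if $\mathbf H_{S,m}\in\mathcal A$. The bidder $m$ of lowest index becomes the Rx-RS. Then each relay $n$ in a set $J$ of size $\lceil\ell/(q\pi_0)\rceil$ sends one bit if $\mathbf H_{n,D}\in\mathcal D$ and $\mathbf H_{n,m}\in\mathcal Z$. The bidder of lowest index becomes the Tx-RS.

**Algorithm 2 (One Stage, Informed).** Suppose $y\le x$; otherwise exchange the roles of the two hops. Let
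$$w=\min(B,\lceil\ell/q\rceil),\qquad u=\lceil\ell/(qw)\rceil,\qquad v=\lceil\ell/(p\pi_0)\rceil.$$
The set $J$ of Tx-RS candidates consists of $u$ blocks of $w$ relays. Each block has its own group of $v$ Rx-RS candidates. All candidates bid simultaneously:

- A relay $n\in J$ sends one bit if $\mathbf H_{n,D}\in\mathcal D$.
- An Rx-RS candidate $m$ with $\mathbf H_{S,m}\in\mathcal A$ sends $w$ bits, marking the relays $n$ in its block with $\mathbf H_{n,m}\in\mathcal Z$.

The first pair that passes all three tests wins.

**Algorithm 3 (One Stage, Blind).** Take $x=y=1$. Each of $\lceil\ell/p\rceil$ relays sends one bit if $\mathbf H_{S,m}\in\mathcal A$, and each of $\lceil\ell/q\rceil$ others sends one bit if $\mathbf H_{n,D}\in\mathcal D'$. The first bidder in each set wins.

**Lemma 3 (Feasibility and Signaling Overhead).** *For Algorithm 2, assume $(x,y)\in\Omega$ and $\omega\le\beta/2$. For all large $M$, uniformly in $P,k,x,y$, each algorithm uses at most $M$ relays and fails with probability at most $2e^{-\ell}$. Algorithms 1 and 3 send $O(\ln^2M)$ bits in expectation. Algorithms 2 and 3 meet the budget $(B,T)$.*

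*Proof:* See Appendix C. ∎

### B. Information Carried by Simultaneous Bids

Fix a frame and a value of $U$. Let $(m^*,n^*,k^*)$ be the decision, and let $\mathcal G$ be the $\sigma$-field generated by the decision and all access channels. For $e=\{m,n\}$ with $m<n$, write $\mathbf Z_e=\mathbf H_{n,m}$, and let $\nu$ be its law. The relative entropy
$$K=\mathrm{KL}\big(\text{law of }\mathbf Z_{\{m^*,n^*\}}\text{ given }\mathcal G\ \big\|\ \nu\big)$$
measures how far the auction has biased the channel between its winners.

**Lemma 4 (Rare Winners Have a Typical Mutual Channel).** *Let $\mathcal A,\mathcal D$ be any sets of access channels, with any probabilities $p,q\in(0,\frac12]$. Let $E=\{\mathbf H_{S,m^*}\in\mathcal A,\ \mathbf H_{n^*,D}\in\mathcal D\}$. Every one-stage auction with budget $(B,T)$ satisfies*
$$\mathbb E[K\mathbf 1_E]\le\min\big\{12\,pqMB,\ \ 4\max(p,q)\,T\ln(4M)+8pq\big\}.\tag{5}$$
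*This holds for arbitrary laws of the three types of channel. It remains true if every relay observes all inter-relay channels and the decision may also use all access channels.*

*Proof:* See Appendix D. ∎

**Remark 1 (Interpretation of $\Omega$).** For $p=M^{-x}$ and $q=M^{-y}$, the right side of (5) vanishes when $x+y>1+b$ or $\min(x,y)>\beta$. Thus the region reached by Algorithm 2 is the largest on which any one-stage auction can bias the mutual channel.

### C. Asymptotic Throughput

We write $\lambda\doteq\Lambda(\gamma)$ if for every $\varepsilon>0$ there are $c>0$ and $M_1$ such that
$$|\lambda-\Lambda(\gamma)|\le\varepsilon\min(1,\gamma)+M^{-c}\ln(1+\gamma)\qquad\text{for all }M\ge M_1\text{ and }P>0.$$
At fixed $P$, the difference then tends to zero. Since $\Lambda_{b,\beta}(\gamma)\ge\frac12\ln(1+\gamma)$, the ratios in the next theorem also tend to one uniformly in $P$.

**Theorem 1 (Throughput of One and Two Stages).** *With $\gamma=P\ln M$,*
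$$\lambda_c\doteq\Lambda_{1,1}(\gamma),\qquad\lambda_2\doteq\Lambda_{1,1}(\gamma),\qquad\lambda_1\doteq\Lambda_{b,\beta}(\gamma).$$

*Proof:* See Appendix E. ∎

We next evaluate the gap. When $N_R\ge2N_T$, BDF supports $N$ streams on both hops at once. For this case define
$$\kappa=\frac1N\sum_{i=0}^{N-1}\ \sum_{l=N_R-N-i}^{N_R-1-i}\frac1l,\qquad\varphi(\rho)=\min_{(x,y)\in\Omega}\big[-(1-\rho)\ln x-\rho\ln y\big].$$

**Theorem 2 (Loss from Removing the Second Stage).**

*(a) Let $N_R\ge2N_T$ and fix $P$. Then*
$$\lambda_2=N\ln\frac{P\ln M}{N^2}+o(1),\qquad\lambda_2-\lambda_1\to N\Delta,\qquad\Delta=\sup_{0<\rho<1}\min\{\rho\kappa,\varphi(\rho)\}.\tag{6}$$
*Moreover, $\Delta=0$ if and only if $b=\beta=1$.*

*(b) Let $N_R\ge2$, $b=0$ and $\beta=1$, and suppose $P\ln M\to0$. Then $\lambda_1/\lambda_2\to N_R/(N_R+1)$.*

*Proof:* See Appendix F. ∎

**Remark 2 (Real-Valued Bids).** The bids in [1] are real numbers, which are added and compared. Our converses extend to one-stage auctions of this kind. Suppose each relay bids $B$ real numbers. Suppose also that, given $U$, the decision uses them only through the signs of a fixed list of at most $M^a$ polynomials, each of degree at most $a$ and involving at most $a$ relays, where $a$ is a constant. Appendix D shows that $\mathbb E[K\mathbf 1_E]=O(pqMB\ln M)$. Hence all our upper bounds with $\beta=1$ remain valid.

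### D. Asymptotic Optimality under a Delay Constraint

A delay constraint limits the number of relays that hold data, and therefore limits the strength of the Tx-RS. If the constraint is tight enough, the second stage brings no gain.

**Theorem 3 (Delay Threshold).** *Let $N_R\ge2N_T$, and fix $P$ and $\delta\in(0,1]$. Both $\lambda_c(M^\delta)$ and $\lambda_2(M^\delta)$ equal*
$$N\ln\frac{\delta P\ln M}{N^2}+o(1).\tag{7}$$
*If $\delta\le\min\{(1+b)/2,\beta\}$, then $\lambda_1(M^\delta)$ also equals (7). Otherwise,*
$$\liminf_{M\to\infty}\big[\lambda_2(M^\delta)-\lambda_1(M^\delta)\big]>0.$$

*Proof:* See Appendix G. ∎

**Remark 3 (Number of Relays).** Write $\tau=M^\delta$. Two stages reach the rate $N\ln(P\ln\tau/N^2)-o(1)$ at delay $\tau$ with $\tau$ relays. With short bids, one stage needs $\tau^{2-o(1)}$ relays. Above the threshold, we prove a positive gap but do not determine its size.

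## V. Examples and Discussions

Take $b=0$ and $\beta=1$, so that every relay may send a short bid. Then $\varphi$ is the binary entropy function in nats. The table evaluates (6). Its last column is the number of relays, $M^{\exp(-\Delta)}$, with which two stages match the best one-stage auction on $M$ relays.

| $(N_T,N_R)$ | $\kappa$ | SNR loss (dB) | Rate loss (bit/s/Hz) | Equivalent relays |
|---|---|---|---|---|
| (1, 2) | 1 | 2.82 | 0.94 | $M^{0.523}$ |
| (2, 4) | 7/6 | 2.95 | 1.96 | $M^{0.507}$ |
| (4, 8) | 533/420 | 2.99 | 3.98 | $M^{0.502}$ |
| (1, 4) | 1/3 | 1.32 | 0.44 | $M^{0.738}$ |

The second row is the main antenna configuration simulated in [1]. Whenever $N_R=2N_T$, we have $\kappa=2\sum_{l=N+1}^{2N}1/l\ge1$. Since $\Delta$ is nondecreasing in $\kappa$ and at most $\ln2$, the loss then lies between 2.8 and 3.02 dB. These figures are limits as $M\to\infty$, and should not be read as estimates for small networks.

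Extra relay antennas reduce the loss, because $\Delta\le\kappa$. Longer bids help only slowly. For $\beta=1$, the function $\varphi$ is concave and symmetric, so $\Delta=\ln\frac2{1+b}$ whenever $\kappa\ge2\ln\frac2{1+b}$. In the second row, bids of $\sqrt M$ bits still lose 1.25 dB.

Under other fading laws, removing the second stage can restore the entire half-duplex penalty.

**Example 1 (Intermittent Links).** Let $N_T=1$, $N_R=2$ and $B=o(M)$, and put $a=(M/B)^{1/4}$ and $R=\ln(1+P)$. Each access channel is the first coordinate vector with probability $p=a/M$, and is zero otherwise. Each inter-relay channel swaps the two coordinates with probability $a^{-1/2}$, and is the identity otherwise.

Both hops can carry $R$ only if both access channels are nonzero and the mutual channel is a swap. In every other case, $r+s\le R$. Two stages find such a pair with probability tending to one, since $a^{-1/2}pM\to\infty$. Hence $\lambda_2\to R$. By Lemma 4 and Pinsker's inequality, one stage finds such a pair with probability at most $a^{-1/2}+\sqrt{6p^2MB}\to0$. Therefore $\lambda_1\to R/2$, the rate obtained by using the two hops alternately.

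## VI. Summary

We have determined how much the second stage of the two-winner auction contributes to a BDF system with many relays. With it, one bit per relay attains the centralized throughput. Without it, the best policy time-shares between strong relays with an unchecked mutual channel and weaker relays with a checked one. When both hops support all their streams, the resulting loss persists until the bids have nearly $M$ bits. Under a delay constraint, it appears exactly when the delay exponent exceeds that of $\min(\sqrt{MB},T)$.

## Appendix A: Proof of Lemma 1

(a) The quantity $Q_S+\rho\sum_mQ_m$ changes in each frame by the arrivals minus $(1-\rho)\tilde r+\rho\tilde s$. If the claimed inequality fails, its mean grows linearly, and the mean delay is infinite.

(b) Suppose a queue obeys $Q'\le(Q-D)^++A$, where $(A,D)\ge0$ has a fixed law, is independent of $Q$, and satisfies $\mathbb ED>\mathbb EA$. Then $Q'^2\le Q^2+A^2+D^2+2Q(A-D)$. Taking expectations and summing over frames gives
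$$\text{time average of }\mathbb EQ\ \le\ \frac{\mathbb E[A^2+D^2]}{2(\mathbb ED-\mathbb EA)}.\tag{8}$$
Relabel the relays uniformly at random in each frame. Choose $a\in(0,1]$ with $\lambda<a\,\mathbb Er<\mathbb Es$, and send $\tilde r=\min(ar,Q_S)$ and $\tilde s=\min(s,Q_n)$. The source is offered mean service $a\,\mathbb Er$. Each relay is offered mean input $a\,\mathbb Er/M$ and mean service $\mathbb Es/M$. So (8) applies to every queue. ∎

## Appendix B: Proof of Lemma 2

(a) Write $j=j(k)$. Choose $a_1\ge\dots\ge a_k\ge0$ with sum at most $x$, such that the squared singular values $\theta\gamma a_i$ attain $f_k(\theta x\gamma)$. Choose $d_1\ge\dots\ge d_j\ge0$ with sum at most $y$ in the same way for $f_j(\theta y\gamma)$. Put
$$a_i'=(1-2\eta)a_i+\eta\omega/N,\qquad d_i'=(1-2\eta)d_i+\eta\omega/N.$$
Let $\mathbf A_0$ and $\mathbf D_0$ be the $N_R\times N_T$ and $N_T\times N_R$ matrices whose leading diagonal entries are $\sqrt{a_i'}$ and $\sqrt{d_i'}$, with all other entries zero. Then $\|\mathbf A_0\|^2\le x'$ and $\|\mathbf D_0\|^2\le y'$.

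Let $\mathbf Z_0$ be the matrix that reverses the order of the $N_R$ coordinates. For the channels $(\mathbf A_0,\mathbf Z_0)$, the projection $\boldsymbol\Pi$ is onto the first $N_R-k$ coordinates. Since $j\le N_R-k$, we have $\mathbf D_0\boldsymbol\Pi=\mathbf D_0$.

The map $(\mathbf A,\mathbf D,\mathbf Z)\mapsto\mathbf D\boldsymbol\Pi$ is continuous wherever $\mathbf Z$ is invertible and $\sigma_k(\mathbf A)>\sigma_{k+1}(\mathbf A)$. Here $\sigma_{N+1}=0$, and no condition is needed for $k=0$. All $a_i'$ and $d_i'$ lie in $[\eta\omega/N,1]$, so the triples $(\mathbf A_0,\mathbf D_0,\mathbf Z_0)$ lie in a fixed compact subset of this open set. Hence there is $\zeta>0$, independent of $M,P,k,x,y$, such that
$$\sigma_i(\mathbf A)^2\ge(1-\eta)a_i'\ge\theta a_i\quad(i\le k),\qquad\sigma_i(\mathbf D\boldsymbol\Pi)^2\ge(1-\eta)d_i'\ge\theta d_i\quad(i\le j)$$
whenever $\mathbf A,\mathbf D,\mathbf Z$ are within $\zeta$ of $\mathbf A_0,\mathbf D_0,\mathbf Z_0$.

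Let $\mathcal Z$ be the ball of radius $\zeta$ about $\mathbf Z_0$. Let $\mathcal A$ and $\mathcal D$ be the balls of radius $\zeta\sqrt L$ about $\sqrt L\mathbf A_0$ and $\sqrt L\mathbf D_0$. Rescaling $\mathbf A$ does not change $\boldsymbol\Pi$, so the rate bounds follow.

Translating the Gaussian density, and averaging over $\mathbf H$ and $-\mathbf H$, gives
$$\Pr[\mathbf H\in\mathcal A]\ge e^{-L\|\mathbf A_0\|^2}\Pr[\|\mathbf H\|\le\zeta\sqrt L]\ge\tfrac12M^{-x'}$$
for large $M$. The same argument applies to $\mathcal D$. Shrink the two sets to make their probabilities exactly $p$ and $q$.

(b) By unitary invariance, $\mathbb E\,C_j(\mathbf D\boldsymbol\Pi_k)$ depends only on the singular values of $\mathbf D$. It is nondecreasing in each of them, since the eigenvalues of $\boldsymbol\Pi_k\mathbf D^\dagger\mathbf D\boldsymbol\Pi_k$ are monotone in $\mathbf D^\dagger\mathbf D$. Let $\theta\gamma d_1,\dots,\theta\gamma d_N$ be the squared singular values of a maximizer for $g_k(\theta\gamma)$. Repeat the construction of $\mathcal D$ with these $N$ numbers. On the resulting set, $\sigma_i(\mathbf D)^2\ge\theta Ld_i$ for all $i$, which proves the claim. ∎

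## Appendix C: Proof of Lemma 3

We always have $x',y'\le1-\eta$. Thus Algorithms 1 and 3 use $O(\ell M^{1-\eta})$ relays and send $O(\ell)$ bits in expectation. Each makes two searches, and each search fails with probability at most $e^{-\ell}$.

For Algorithm 2 with $y\le x$, the hypotheses give
$$x'+y'\le1+b-\eta,\qquad y'\le(1-\eta)\beta.$$
Also $\ell/q\le uw\le3\ell/q$ and $u\le1+\ell/(qB)$. The number of relays used is therefore
$$uw+uv=O\big(\ell M^{y'}+\ell M^{x'}+\ell^2M^{x'+y'}/B\big)=o(M).$$
No bid exceeds $w\le B$ bits. The expected total length is $(q+pv)uw=O(\ell^2M^{y'})=o(T)$.

With probability at least $1-e^{-\ell}$, some $n\in J$ has $\mathbf H_{n,D}\in\mathcal D$. Take the first such $n$. Each of the $v$ candidates attached to its block independently satisfies $\mathbf H_{S,m}\in\mathcal A$ and $\mathbf H_{n,m}\in\mathcal Z$ with probability $p\pi_0$. All of them fail with probability at most $e^{-\ell}$.

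The case $x<y$ is symmetric, because both endpoints observe $\mathbf H_{n,m}$. ∎

## Appendix D: Proof of Lemma 4

All probabilities are conditional on $U$. Fix a set $I$ of relays. Give each relay a mark
$$\chi_m=\mathbf 1[\mathbf H_{S,m}\in\mathcal A]\quad(m\in I),\qquad\chi_m=\mathbf 1[\mathbf H_{m,D}\in\mathcal D]\quad(m\notin I).$$

*Step 1: Two versions of every bid.* Let $\alpha_m^0$ and $\alpha_m^1$ be samples of the pair of access channels of relay $m$, conditioned on $\chi_m=0$ and $\chi_m=1$ respectively. Draw all these samples, all the marks and all the $\mathbf Z_e$ independently. Giving relay $m$ the access channels $\alpha_m^{\chi_m}$ reproduces the law of the system.

Let $W_m^i$ be the bid that relay $m$ would send with access channels $\alpha_m^i$. The table $\mathbf W$ of these $2M$ strings is a function of the samples $\boldsymbol\alpha$ and of $\mathbf Z=(\mathbf Z_e)$. In particular, the marks are independent of $(\boldsymbol\alpha,\mathbf W,\mathbf Z)$.

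Let $K_e$ be the relative entropy, with respect to $\nu$, of the law of $\mathbf Z_e$ given $(\boldsymbol\alpha,\mathbf W)$. Write $\mathsf I$ for mutual information and $\mathsf H$ for entropy. The $\mathbf Z_e$ are independent of each other and of $\boldsymbol\alpha$, so
$$\sum_e\mathbb EK_e=\sum_e\mathsf I(\mathbf Z_e;\boldsymbol\alpha,\mathbf W)\le\mathsf I(\mathbf Z;\boldsymbol\alpha,\mathbf W)=\mathsf I(\mathbf Z;\mathbf W\mid\boldsymbol\alpha)\le\mathsf H(\mathbf W).\tag{9}$$

*Step 2: The winning pair.* Let $\mathcal F$ be generated by $\boldsymbol\alpha$, $\mathbf W$ and the marks. It determines the actual bids and access channels, and hence the decision. So $\mathcal G\subseteq\mathcal F$.

Revealing the marks does not change the conditional law of any $\mathbf Z_e$. The law of $\mathbf Z_{\{m^*,n^*\}}$ given $\mathcal F$ therefore has relative entropy $K_{\{m^*,n^*\}}$. By convexity of relative entropy,
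$$K\le\mathbb E[K_{\{m^*,n^*\}}\mid\mathcal G].$$
The event $E_I=E\cap\{m^*\in I,\ n^*\notin I\}$ belongs to $\mathcal G$, and on it both winners are marked. By independence of the marks and (9),
$$\mathbb E[K\mathbf 1_{E_I}]\le\sum_{m\in I,\ n\notin I}\mathbb E[K_{\{m,n\}}\chi_m\chi_n]\le pq\,\mathsf H(\mathbf W).$$
Now average over all subsets $I$. Each ordered pair of distinct relays has $m\in I$ and $n\notin I$ for one quarter of them. Hence
$$\mathbb E[K\mathbf 1_E]\le4pq\max_I\mathsf H(\mathbf W).\tag{10}$$

*Step 3: Entropy of the table.* There are fewer than $2^{B+1}$ possible bids, so $\mathsf H(\mathbf W)\le2M(B+1)\ln2\le3MB$.

Each version of a bid is the actual bid with probability at least $\min(p,q)$, independently of its length. The expected total length of the table is thus at most $T/\min(p,q)$. Summing over all binary strings $z$ gives
$$\sum_z(4M)^{-|z|}=\Big(1-\frac1{2M}\Big)^{-1}\le e^{1/M}.$$
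By Gibbs' inequality, any random string $W$ satisfies $\mathsf H(W)\le\mathbb E|W|\ln(4M)+1/M$. Consequently,
$$\mathsf H(\mathbf W)\le\frac{T\ln(4M)}{\min(p,q)}+2.$$
Substituting the two entropy bounds into (10) proves (5). We used only that a bid is determined by its sender's access channels and $\mathbf Z$, and that the decision is $\mathcal F$-measurable. This gives the stated extensions. ∎

*Proof of Remark 2.* Evaluate each polynomial on every choice of versions of the bids it involves, and let $\mathbf W$ record the signs. These are at most $(2M)^a$ polynomials in $2MB$ real variables. Their signs and the marks determine the decision, so (10) still holds.

By Warren's theorem [10], in the form given in [11], $n_1\ge n_2$ polynomials of degree at most $a$ in $n_2$ variables have at most $(8ean_1/n_2)^{n_2}$ patterns of signs in $\{-,0,+\}$. If $n_1<n_2$, there are at most $3^{n_2}$ patterns. Hence $\mathsf H(\mathbf W)=O(MB\ln M)$. ∎

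## Appendix E: Proof of Theorem 1

*Achievability.* Take $\omega=\beta/2$. By Lemmas 2 and 3, Algorithm 2 gives mean rates of at least $1-2e^{-\ell}$ times any prescribed informed mode at SNR $\theta\gamma$.

Algorithm 3 does the same for the blind modes. Its decision ignores the inter-relay channels, so $\boldsymbol\Pi$ is uniform given the access channels, and Lemma 2(b) applies.

Time-sharing and Lemma 1(b) now give
$$\lambda_1\ge(1-2e^{-\ell})\Lambda_{b,\beta}(\theta\gamma).$$
Algorithm 1 with $x=y=1$ likewise gives $\lambda_c\ge\lambda_2\ge(1-2e^{-\ell})\Lambda_{1,1}(\theta\gamma)$.

*Converse.* Fix $\eta\in(0,\frac14)$, $\rho\in[0,1]$, a frame and a value of $U$. Below, $c>0$ may change from line to line. Neither $c$ nor the implied constants depend on $P$, $\rho$, $U$ or the auction. Put
$$\hat x=\|\mathbf H_{S,m^*}\|^2/L,\qquad\hat y=\|\mathbf H_{n^*,D}\|^2/L,\qquad\gamma_+=(1+\eta)\gamma.$$
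By (1), $r\le f_{k^*}(\hat x\gamma)$ and $s\le f_{j(k^*)}(\hat y\gamma)$.

Let $V$ be the largest value of $\|\mathbf H\|^2/L$ among the $2M$ access channels. For each $a\in(0,1)$, Chernoff's bound gives
$$\Pr[\|\mathbf H\|^2\ge zL]\le(1-a)^{-N_TN_R}M^{-az}.\tag{11}$$
We split the outcomes into three events, all in $\mathcal G$.

(i) $V>1+\eta/2$. Here $r,s\le NV\ln(1+\gamma)$. Apply (11) with $a(1+\eta/2)>1$, take a union bound and integrate the tail. This event contributes $O(M^{-c})\ln(1+\gamma)$ to either mean rate.

(ii) $V\le1+\eta/2$ and $(\hat x,\hat y)\in(1+\eta)\Omega$. Here $(r,s)$ is dominated by an informed mode at SNR $\gamma_+$.

(iii) The remaining event $E_0$. Here $\hat x,\hat y\le1+\eta/2$, and either $\hat x+\hat y>1+b+\eta$ or $\min(\hat x,\hat y)>(1+\eta)\beta$. Round $\hat x$ and $\hat y$ down to multiples $x$ and $y$ of $\eta\beta/4$.

- In the first case, $\hat x,\hat y>\eta/2$. So $x,y>0$ and $x+y>1+b+\eta/2$.
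- In the second case, $\min(x,y)>(1+\eta/2)\beta$. This case is impossible when $\beta=1$, so no limit on $T$ is then needed.

Thus $E_0$ is covered by a bounded number of events $\{\hat x\ge x,\ \hat y\ge y\}$. Lemma 4 applies to each of them, with $p\le M^{-x+o(1)}$ and $q\le M^{-y+o(1)}$ by (11). Using the first bound of (5) in the first case and the second bound in the second, we obtain
$$\mathbb E[K\mathbf 1_{E_0}]=O(M^{-c}).\tag{12}$$

On $E_0$, and given $\mathcal G$, the rate $s$ is a function of $\mathbf Z_{\{m^*,n^*\}}$ with values in $[0,2N\ln(1+\gamma)]$. Under $\nu$, the projection $\boldsymbol\Pi$ is uniform, so the $\nu$-mean of this function is at most $g_{k^*}(\hat y\gamma)$. Pinsker's inequality gives
$$\mathbb E[s\mid\mathcal G]\le g_{k^*}(\hat y\gamma)+2N\ln(1+\gamma)\sqrt{K/2}.\tag{13}$$
Apart from the last term, $(r,\mathbb E[s\mid\mathcal G])$ is therefore dominated by a blind mode at SNR $\gamma_+$. By (12) and the Cauchy–Schwarz inequality, the last term contributes $O(M^{-c})\ln(1+\gamma)$ in expectation.

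Combining the three events,
$$\mathbb E[(1-\rho)r+\rho s]\le h_\rho(\gamma_+)+O(M^{-c})\ln(1+\gamma).$$
Lemma 1(a) and (3) yield $\lambda_1\le\Lambda_{b,\beta}(\gamma_+)+O(M^{-c})\ln(1+\gamma)$.

For centralized control, use $\Omega=[0,1]^2$. Then $E_0$ is empty and Lemma 4 is not needed, so the same bound holds for $\lambda_c$ with $\Lambda_{1,1}$.

Finally, by (4), replacing $\gamma$ by $\theta\gamma$ or $\gamma_+$ changes $\Lambda_{b,\beta}$ by $O(\eta)\min(1,\gamma)$. Since $\eta$ is arbitrary, the theorem follows. ∎

## Appendix F: Proof of Theorem 2

(a) Here $N=N_T$, $j(k)=N$ for all $k$, and $\gamma\to\infty$. We use the following elementary fact. If continuous functions on a compact set decrease pointwise, possibly to $-\infty$, then their maxima converge to the maximum of the limit.

For any $N\times N_R$ matrix $\mathbf A$, the quantity $C_N(\sqrt\gamma\mathbf A)-N\ln\gamma$ decreases to $\ln\det(\mathbf A\mathbf A^\dagger)-N\ln N$. The maximum of $\ln\det(\mathbf A\mathbf A^\dagger)$ over $\|\mathbf A\|\le1$ is $-N\ln N$.

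The leading $N\times N$ block of $\boldsymbol\Pi_N$ has the law of
$$(\mathbf S_1+\mathbf S_2)^{-1/2}\mathbf S_1(\mathbf S_1+\mathbf S_2)^{-1/2},$$
where $\mathbf S_1,\mathbf S_2$ are independent complex Wishart matrices with $N_R-N$ and $N$ degrees of freedom. An $N\times N$ complex Wishart matrix with $d\ge N$ degrees of freedom has expected log-determinant $\sum_{i=0}^{N-1}\psi(d-i)$, where $\psi$ is the digamma function [12]. So the block has expected log-determinant $-N\kappa$. By unitary invariance,
$$\mathbb E\ln\det(\mathbf A\boldsymbol\Pi_N\mathbf A^\dagger)=\ln\det(\mathbf A\mathbf A^\dagger)-N\kappa.$$
Monotone convergence and the fact above now give
$$f_N(\gamma)-N\ln(\gamma/N^2)\downarrow0,\qquad g_N(\gamma)-N\ln(\gamma/N^2)\downarrow-N\kappa.\tag{14}$$

Fix $\rho\in(0,1)$. Modes with $k<N$ have $r\le(N-1)\ln(1+\gamma)$, so they do not affect $h_\rho$ for large $\gamma$. Applying the same fact on $\Omega$,
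$$h_\rho(\gamma)-N\ln(\gamma/N^2)\to-N\min\{\rho\kappa,\varphi(\rho)\}.$$
For $\rho\in\{0,1\}$ the limit is zero, because $h_\rho=f_N$. By (4), these convergences are decreasing, so they commute with the infimum over $\rho$ in (3). Theorem 1 then gives (6).

If $b=\beta=1$, then $\varphi=0$. Otherwise the compact set $\Omega$ omits $(1,1)$, so $\varphi(1/2)>0$ and $\Delta>0$.

(b) For $k\ge1$, we have $\ln(1+z)\le f_k(z)\le z$. Since $C_j(\mathbf A\boldsymbol\Pi_k)\le\|\mathbf A\boldsymbol\Pi_k\|^2$, we also have $g_k(\gamma)\le(1-k/N_R)\gamma$. A rank-one $\mathbf A$ attains this bound to first order as $\gamma\to0$.

After division by $\gamma$, all limiting modes are therefore dominated by the segment from $(0,1)$ to $(1,1-1/N_R)$, and both endpoints are attained. The segment meets the diagonal at $N_R/(N_R+1)$. For two stages, the point $(1,1)$ is attained with $k=1$ and dominates all others. Theorem 1 completes the proof. ∎

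## Appendix G: Proof of Theorem 3

*Achievability.* Apply Lemma 2 with $k=N$, $x=y=\delta$ and $\omega=\delta/2$, and put $R=f_N(\theta\delta\gamma)$. For two stages, use Algorithm 1. For one stage with $\delta\le\min\{(1+b)/2,\beta\}$, use Algorithm 2, which satisfies the hypotheses of Lemma 3. In both cases, $|J|=O(\ell M^{(1-\eta)\delta})$.

We let $J$ change from frame to frame, so that each relay in $J$ holds at most $R$ nats and all other relays are empty. The Rx-RS candidates are chosen outside $J$. After a successful auction, the Tx-RS empties its buffer, and the source sends $\min(Q_S,R)$ to the Rx-RS. The Rx-RS then takes the place of the Tx-RS in $J$. All nodes can track $J$ from the past decisions.

Take $\lambda=R-\eta$. The source is offered service $R$ with probability at least $1-2e^{-\ell}$, independently of the past. By (8), its mean backlog is $O(R^2)$. The relays hold at most $|J|R$. The mean delay is therefore $O(R+|J|)$, which is below $M^\delta$ for large $M$. By (14), letting $M\to\infty$ and then $\eta\to0$ gives the rate (7).

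*Converse.* Suppose the mean delay is at most $M^\delta$. Theorem 1 gives $\lambda=O(\ln\gamma)$. Call a relay *loaded* if it holds more than one nat at the start of the frame.

By Markov's inequality, the long-run expected fraction of frames with more than $M^{\delta(1+\eta/4)}$ loaded relays is at most $\lambda M^{-\delta\eta/4}$. The conditional mean rates in any frame are $O(\ln\gamma)$, so these frames contribute $o(1)$ to the time averages.

In any other frame, discard the event that $V>1+\eta/2$ or that some loaded relay has $\|\mathbf H_{n,D}\|^2>\delta(1+\eta/2)L$. By (11), this event also contributes $o(1)$. Two cases remain, both of which are events in $\mathcal G$.

- The Tx-RS is not loaded. Then $(1-\rho)\tilde r+\rho\tilde s\le(1-\rho)f_N(2\gamma)+1$. For fixed $\rho>0$, this falls below (7) by an amount tending to infinity.
- The Tx-RS is loaded. Then $\hat y\le(1+\eta)\delta$.

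With $\rho=1$, Lemma 1(a) gives $\lambda\le f_N(\delta\gamma_+)+o(1)$ for every controller. This proves (7) for $\lambda_c$ and $\lambda_2$, and also for $\lambda_1$ at or below the threshold.

For a one-stage auction, fix $\rho\in(0,1)$ and apply (ii), (12) and (13) of Appendix E to the second case. The informed modes are now restricted to $y\le\delta$, and the blind modes become $\big(f_k(\gamma_+),g_k(\delta\gamma_+)\big)$. Take limits as in Appendix F, and then let $\eta\to0$. This gives
$$\limsup_{M\to\infty}\Big[\lambda_1(M^\delta)-N\ln\frac{\delta\gamma}{N^2}\Big]\le N\max\{\Psi_0(\rho),\Psi_1(\rho)\},$$
where
$$\Psi_0(\rho)=(1-\rho)\ln\frac1\delta-\rho\kappa,\qquad\Psi_1(\rho)=\max_{(x,y)\in\Omega,\ y\le\delta}\Big[(1-\rho)\ln\frac x\delta+\rho\ln\frac y\delta\Big].$$
Since $\kappa>0$, we have $\Psi_0(\rho)<0$ for $\rho$ close to one. It remains to show the same for $\Psi_1$ above the threshold.

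Suppose $\delta>(1+b)/2$. For $\frac12\le\rho<1$, the inequality $\ln z\le z-1$ bounds the bracket in $\Psi_1$ by
$$\frac{(1-\rho)(x+y-2\delta)+(2\rho-1)(y-\delta)}{\delta}\le\frac{(1-\rho)(1+b-2\delta)}{\delta}<0.$$

Suppose instead that $\delta>\beta$. Every point of $\Omega$ has $x\le\beta$ or $y\le\beta$, so
$$\Psi_1(\rho)\le\max\Big\{(1-\rho)\ln\frac\beta\delta,\ \ (1-\rho)\ln\frac1\delta+\rho\ln\frac\beta\delta\Big\}.$$
This is negative for $\rho<1$ close to one. In either case, a single fixed $\rho$ makes both $\Psi_0$ and $\Psi_1$ negative, which proves the positive gap. ∎
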